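# Inradius of completely positive cones over convex cones with enough symmetries

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 15B48, 52A20, 52A40, 90C25.

*Key words and phrases.* Convex cone, inradius, circumradius, set-semidefinite matrix, completely positive tensor, spectral cone.

**Abstract.** This note estimates the circumradius of the cone of quadratic forms that are nonnegative on a convex cone $Q\subset\mathbb R^n$. Equivalently, it estimates the inradius of the completely positive cone over $Q$. If $Q$ is solid, pointed and has enough symmetries, this inradius is determined within a factor 5 by $n$ and the two radii of $Q$. Our lower bound is asymptotically attained by a family of permutation invariant cones. Without the symmetry assumption it can fail by a factor of order $n^{1/4}$. For $\ell^p$-cones and solid pointed spectral cones, we also find the order of the inradius for tensors of any fixed even order.

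## 1 Introduction

Henrion and Seeger [9] compute the inradius and the circumradius of many concrete convex cones. They close by asking for a study of the incenter and the circumcenter of the set-semidefinite cone [4]
$$\mathcal C_Q=\{A\in\mathcal S_n: x^TAx\ge0\text{ for all }x\in Q\}.$$
We take up this question for a convex cone $Q\subset\mathbb R^n$ with $n\ge3$. The dual of $\mathcal C_Q$ is the completely positive cone over $Q$,
$$\mathcal D_Q=\{x_1x_1^T+\dots+x_Nx_N^T: N\ge1,\ x_1,\dots,x_N\in Q\}.$$
Both cones are closed, and both are solid when $Q$ is solid.

Our notation is close to that of [9]. Cones are closed, convex, and different from $\{0\}$ and from the whole space. A cone is *proper* if it is solid and pointed. The dual of $K$ is $K^+$, and $\mathbb B$ is the closed unit ball of the ambient space. The space $\mathcal S_n$ of symmetric matrices carries the Frobenius norm, as do all other spaces of matrices and tensors.

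**Definition 1.1.** *The* inradius *$\rho(K)$ and the* incenter *$\pi_{\rm inc}(K)$ of a solid cone $K$ are the radius and the center of the largest ball in $K$ centered at a unit vector. The* circumradius *$\mu(K)$ and the* circumcenter *$\pi_{\rm circ}(K)$ of a pointed cone $K$ are the sine of the half-aperture angle and the unit axis of the smallest revolution cone containing $K$. If $K$ is not pointed, then $\mu(K)=1$.*

These centers are unique, and the duality theorem [9, Theorem 1.4] gives, for solid $Q$,
$$\mu(\mathcal C_Q)=\sqrt{1-\rho(\mathcal D_Q)^2},\qquad \pi_{\rm circ}(\mathcal C_Q)=\pi_{\rm inc}(\mathcal D_Q).\tag{1}$$
The following description of the incenter is standard.

**Lemma 1.2.** *Let $K$ be solid and let $\Omega$ be a compact set of unit vectors generating $K^+$. Then $x+r\mathbb B\subset K$ if and only if $\langle f,x\rangle\ge r$ for all $f\in\Omega$. Furthermore, $\rho(K)\pi_{\rm inc}(K)$ is the point of least norm in the convex hull ${\rm co}\,\Omega$.*

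*Proof.* The first claim follows from $K=K^{++}$. If $y$ is the point of least norm, it gives $\rho(K)\le\langle y,\pi_{\rm inc}(K)\rangle\le\|y\|$. Conversely, $\langle f,y\rangle\ge\|y\|^2$ on $\Omega$, so $K$ contains the ball of radius $\|y\|$ around $y/\|y\|$. □

The next term is borrowed from Banach space theory [5].

**Definition 1.3.** *A proper cone $Q$ has* enough symmetries *if some compact group $G$ of orthogonal maps preserves $Q$ and acts irreducibly on $\pi_{\rm inc}(Q)^\perp$.*

**Example 1.4.** Three classes studied in [9] have enough symmetries:

- proper permutation invariant cones, with $G$ the permutations;
- proper spectral cones in $\mathcal S_r$, such as the positive semidefinite cone $\mathcal P_r$, with $G$ the orthogonal conjugations and $n=r(r+1)/2$;
- the $\ell^p$-cones $\Phi_{p,n}=\{(z,t):\|z\|_p\le t\}$, with $G$ the signed permutations of $z$.

For a solid cone $Q$ we write $\rho=\rho(Q)$, $\mu=\mu(Q)$ and
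$$\psi=(n-1)(\mu^{-2}-1),\qquad \omega=\max\{\rho^{-2},\psi\},\qquad \chi=\sqrt{n+\omega^2}.$$
Our main result, Theorem 2.7, implies that every cone with enough symmetries satisfies
$$\frac{3}{10\,\chi}\le\rho(\mathcal D_Q)\le\frac{\sqrt2}{\chi}.\tag{2}$$
For such cones it also gives $\chi\,\rho(\mathcal D_Q)\to1$ as $\rho^2\chi\to\infty$. Sections 2.3 and 2.4 give examples that limit further improvement. Section 3 treats tensors.

The closest earlier results that we know concern sums of products $x\otimes y$ whose two factors can be chosen independently. Gurvits and Barnum [7] found the largest ball for two Hermitian positive semidefinite cones, and Hildebrand [10] did so for two elliptic cones. Blekherman [3] studied ellipsoids and balls associated with sums of even powers of arbitrary vectors, which is the case $Q=\mathbb R^n$. Volume estimates for the orthant appear in [11].

If $Q$ is a revolution cone, then $\mathcal D_Q$ is known explicitly [13]. One can therefore bound $\rho(\mathcal D_Q)$ from below by inscribing a revolution cone in $Q$. For $Q=\mathcal P_r$ this gives the order $r^{-3}$, whereas (2) shows that the true order is $r^{-1}$.

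## 2 Cones of symmetric matrices

### 2.1 Arbitrary solid cones

We start with the upper bound, which is the easier half.

**Proposition 2.1.** *Let $Q$ be solid and $B+\mathbb B\subset\mathcal D_Q$. Then $B\succeq I$ and $\lambda_{\max}(B)\ge\rho^{-2}/\sqrt2$. If $Q$ is pointed with circumcenter $c$, then $c^TBc\ge\psi$. Consequently,*
$$\rho(\mathcal D_Q)\le\Big[n-1+\max\{\psi^2,\rho^{-4}/2\}\Big]^{-1/2}\le\sqrt2/\chi .$$

*Proof.* One has $\langle A,B\rangle\ge\|A\|$ for all $A\in\mathcal C_Q$. The choice $A=uu^T$ gives $B\succeq I$.

For unit vectors $f,g\in Q^+$, the choice $A=fg^T+gf^T$ gives $f^TBg\ge1/\sqrt2$. By bilinearity and Lemma 1.2, $y^TBy\ge1/\sqrt2$ for $y=\rho\,\pi_{\rm inc}(Q)$.

If $Q$ is pointed, then $cc^T-(\mu^{-2}-1)(I-cc^T)\in\mathcal C_Q$. Together with $B\succeq I$, this gives $c^TBc\ge\psi$. Otherwise $\psi=0$.

The last assertion follows by taking $B=\pi_{\rm inc}(\mathcal D_Q)/\rho(\mathcal D_Q)$. □

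The lower bound rests on the next theorem, which turns one completely positive factorization into many. Rotating a factorization is a familiar device (cf. [6]). Here the rotation is selected by a fixed point argument.

**Theorem 2.2.** *Suppose that $q+\mathbb B\subset Q$ and that $I+\gamma qq^T\in\mathcal D_Q$ for some $\gamma\ge1$. Let $M\in\mathcal S_n$ be positive semidefinite. Then*
$$M+\beta qq^T\in\mathcal D_Q\qquad\text{whenever}\qquad\sqrt\beta\ge\sqrt\gamma+\|M^{1/2}-I\|.$$

*Proof.* Put $S=M^{1/2}$. The case $S=I$ is trivial, so assume $S\ne I$. Then $\beta>\gamma$ and
$$\lambda_{\max}(S)\le1+\|S-I\|\le\sqrt{\beta\gamma}.\tag{3}$$

Write $I+\gamma qq^T=XX^T$, where $X$ has $N\ge n+1$ columns, all in $Q$. The $n\times N$ matrix $[\,I,\ \sqrt\gamma q,\ 0\,]$ gives the same product, so it differs from $X$ by an orthogonal right factor. Hence
$$X=V+\sqrt\gamma\,qh^T,\qquad VV^T=I,\quad Vh=0,\quad\|h\|=1.$$
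The vector $h$ has a positive component. Otherwise $-\sqrt\gamma q=X(-h)$ would belong to $Q$, forcing $\mathbb B\subset Q$.

Let $\Sigma$ be the standard simplex of $\mathbb R^N$. For $y\in\Sigma$ there is a unique $\tau>0$, depending continuously on $y$, such that
$$p=(\sqrt\gamma\,h+\tau y)/\sqrt\beta$$
is a unit vector. Since $p_i>0$ whenever $h_i>0$, one has $p\neq-h$, so $s=p^Th>-1$. The reflection
$$R=I-\frac{(p+h)(p+h)^T}{1+s}$$
sends $p$ to $-h$. Put $E=SVR-V$ and $v=Vp$. Then $VRV^T=I-vv^T/(1+s)$, and therefore
$$\|E\|^2=\|S-I\|^2+\frac{2\,v^TSv}{1+s}>0 .$$
As $\|v\|^2\le1-s^2$, inequality (3) yields
$$\|E\|^2\le(\sqrt\beta-\sqrt\gamma)^2+2\sqrt{\beta\gamma}\,(1-s)=\|\sqrt\beta p-\sqrt\gamma h\|^2=\|\tau y\|^2.\tag{4}$$

Let $d(y)\in\mathbb R^N_+\setminus\{0\}$ list the norms of the columns of $E$. By Brouwer's theorem, the continuous map $y\mapsto d(y)/\|d(y)\|_1$ has a fixed point in $\Sigma$. At this point $d$ is a positive multiple of $y$. Since $\|d\|=\|E\|$, inequality (4) gives $d_i\le\tau y_i$ for every $i$.

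Because $q+\mathbb B\subset Q$, all columns of $E+\tau qy^T$ lie in $Q$. The same is then true of
$$Y=X+E+\tau qy^T=SVR+\sqrt\beta\,qp^T.$$
Finally, $VRp=-Vh=0$, so $YY^T=M+\beta qq^T$. □

**Corollary 2.3.** *Let $q$ and $\gamma$ be as in Theorem 2.2, and let $0\le\varepsilon<1$. Then*
$$I+(\sqrt\gamma+1-\varepsilon)^2qq^T+(1-\varepsilon^2)\,\mathbb B\subset\mathcal D_Q .$$

*Proof.* Let $\|\Delta\|\le1-\varepsilon^2$. Each eigenvalue $\delta$ of $\Delta$ satisfies $1+\delta\ge\varepsilon^2$, so $|\sqrt{1+\delta}-1|\le|\delta|/(1+\varepsilon)$. Hence $\|(I+\Delta)^{1/2}-I\|\le1-\varepsilon$. □

**Example 2.4.** Let $Q$ be a solid cone defined by inequalities of the form $x_i\le x_j$, such as a monotonic or unimodal cone. It contains a line, so $\omega=\rho^{-2}$.

The vector $q=\pi_{\rm inc}(Q)/\rho$ satisfies $q_j-q_i\ge\sqrt2$ for each defining inequality. Thus $\sqrt2q+\xi\in Q$ for all $\xi\in\{-1,1\}^n$, and averaging over $\xi$ gives $I+2qq^T\in\mathcal D_Q$. By Corollary 2.3 with $\varepsilon=1/2$, the cone $\mathcal D_Q$ contains the ball of radius $3/4$ around $I+4qq^T$. This center has norm at most $\sqrt{17}\chi$, so
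$$1/(6\chi)\le\rho(\mathcal D_Q)\le\sqrt2/\chi.$$
For the monotonic cone $K_n^{\rm up}$, one has $\rho^{-2}=(n^3-n)/6$ by [9, Proposition 2.23].

### 2.2 Cones with enough symmetries

In this subsection $Q$ has enough symmetries. We write $c=\pi_{\rm inc}(Q)$ and $P=I-cc^T$.

**Lemma 2.5.** *The vector $c$ is the circumcenter of $Q$. Every symmetric matrix commuting with $G$ is a linear combination of $P$ and $cc^T$. Furthermore, there is a random vector $\zeta$ in $c^\perp$ such that*
$$\|\zeta\|^2=n-1,\qquad\mathbb E\zeta=0,\qquad\mathbb E\zeta\zeta^T=P,\qquad\sqrt\psi\,c+\zeta\in Q.\tag{5}$$

*Proof.* By uniqueness, $G$ fixes both centers of $Q$. By irreducibility and $n\ge3$, it fixes only multiples of $c$. The two centers have a positive inner product, so they coincide.

A symmetric matrix commuting with $G$ has $c$ as an eigenvector. Its eigenspaces in $c^\perp$ are $G$-invariant, so it is scalar on $c^\perp$.

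Finally, choose a unit vector $x\in Q$ with $\|Px\|=\mu$. Set $\zeta=\sqrt{n-1}\,\mu^{-1}UPx$, where $U$ is Haar distributed on $G$. The two moments in (5) are determined by their invariance under $G$, and $\sqrt\psi\,c+\zeta$ is a positive multiple of $Ux$. □

The incenter of $\mathcal C_Q$ follows at once.

**Proposition 2.6.** *Let $Q$ have enough symmetries and let $s=\min\{\mu^2,1-1/n\}$. Then*
$$\rho(\mathcal C_Q)\,\pi_{\rm inc}(\mathcal C_Q)=(1-s)cc^T+\frac{s}{n-1}P,\qquad\rho(\mathcal C_Q)^2=(1-s)^2+\frac{s^2}{n-1}.$$

*Proof.* Apply Lemma 1.2 with $\Omega=\{xx^T:x\in Q,\ \|x\|=1\}$. The point of least norm in ${\rm co}\,\Omega$ is unique, hence $G$-invariant. By averaging, the invariant points are $(1-t)cc^T+tP/(n-1)$ with $0\le t\le\mu^2$. Their norm is smallest at $t=s$. □

We turn to the circumcenter of $\mathcal C_Q$. Define
$$\ell(Q)=\sup_{0\le\varepsilon<1}\frac{1-\varepsilon^2}{\sqrt{n-1+b_\varepsilon^2}},\qquad b_\varepsilon=1+\Big(\sqrt\omega+\frac{1-\varepsilon}{\rho}\Big)^2 .$$
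This number depends only on $n$, $\rho$ and $\mu$.

**Theorem 2.7.** *Let $Q$ have enough symmetries and put $\eta=1/(\rho\sqrt\chi)$. Then:*

*(a) $\ \dfrac{3}{10\chi}\le\ell(Q)\le\rho(\mathcal D_Q)\le\dfrac{\sqrt2}{\chi}$.*

*(b) $\ (1-2\eta)\chi\le1/\rho(\mathcal D_Q)\le(1+4\eta)\chi$.*

*(c) The cosine of the angle between $\pi_{\rm circ}(\mathcal C_Q)$ and $B_*=P+\psi cc^T$ is at least $1-6\eta$.*

*Proof.* Part (a). By (5), $B_*=\mathbb E(\sqrt\psi c+\zeta)(\sqrt\psi c+\zeta)^T$ lies in $\mathcal D_Q$. Hence $I+\omega cc^T\in\mathcal D_Q$. Apply Corollary 2.3 with $q=c/\rho$ and $\gamma=\omega\rho^2\ge1$. It gives
$$P+b_\varepsilon cc^T+(1-\varepsilon^2)\mathbb B\subset\mathcal D_Q ,$$
so $\rho(\mathcal D_Q)\ge\ell(Q)$. Next,
$$b_{1/2}^2\le(1+9\omega/4)^2\le\tfrac{97}{16}(1+\omega^2),$$
so $\ell(Q)\ge3/(\sqrt{97}\,\chi)$. The upper bound is Proposition 2.1.

Part (b). Note that $1\le\rho^{-2}\le\sqrt\omega/\rho\le\eta\chi$. It follows that $0\le b_0-\omega\le4\eta\chi$ and $0\le\omega-\psi\le\eta\chi$. Proposition 2.1, part (a) and the triangle inequality give
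$$\chi-2\eta\chi\le\sqrt{n-1+\psi^2}\le\frac1{\rho(\mathcal D_Q)}\le\sqrt{n-1+b_0^2}\le\chi+4\eta\chi .\tag{6}$$

Part (c). The matrix $B=\pi_{\rm inc}(\mathcal D_Q)/\rho(\mathcal D_Q)$ commutes with $G$, so $B=aP+bcc^T$. By Proposition 2.1, $a\ge1$ and $b\ge\psi$. Thus $\langle B,B_*\rangle\ge\|B_*\|^2$. By (1) and (6), the cosine is at least
$$\|B_*\|/\|B\|\ge(1-2\eta)/(1+4\eta)\ge1-6\eta.\qquad\square$$

**Example 2.8.** Fix $p$ and let $Q=\Phi_{p,n}$. By [9, Example 2.14],
$$(\rho^{-2},\psi)=\begin{cases}\big(1+(n-1)^{2/p-1},\ n-1\big)&\text{if }1\le p\le2,\\ \big(2,\ (n-1)^{2/p}\big)&\text{if }2\le p\le\infty.\end{cases}$$
For $p>1$ one has $\eta\to0$ as $n\to\infty$, and hence
$$\rho(\mathcal D_Q)\sim\begin{cases}n^{-1}&\text{if }1<p\le2,\\ n^{-2/p}&\text{if }2\le p<4,\\ (2n)^{-1/2}&\text{if }p=4,\\ n^{-1/2}&\text{if }4<p\le\infty.\end{cases}$$
So for $p>4$, the cone $\mathcal D_Q$ has asymptotically the same inradius as the whole of $\mathcal P_n$.

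**Example 2.9.** For $1\le p\le n-1$, let $K_{p,n}$ consist of the vectors whose $p$ smallest components have a nonnegative sum. It contains $\mathbb R^n_+$, so $\psi\le1$. By [9, Example 2.21], $\rho^{-2}=n/p$. Thus $\chi^2=n+n^2/p^2$.

For $Q=\mathcal P_r$ one has $\rho^{-2}=r$ and $\psi=(r+2)/2$. Thus $\omega=r$ and $\chi^2=r(3r+1)/2$.

### 2.3 Extremal permutation invariant cones

We now show that the bound $\ell(Q)$ can be asymptotically exact even when $\eta$ stays away from zero.

Fix $k\ge1+\sqrt2$. Let $n\ge k^2+1$ be even, and let $\sigma=\sigma_n>0$. Put $c=n^{-1/2}(1,\dots,1)^T$ and $P=I-cc^T$. Let $z_i=\sigma\sqrt n\,Pe_i$, where $e_1,\dots,e_n$ is the canonical basis. Define
$$C_n={\rm co}\big((k\sigma\mathbb B\cap c^\perp)\cup\{z_1,\dots,z_n\}\big),\qquad Q_n=\mathbb R_+(c+C_n).$$
The cone $Q_n$ is proper and permutation invariant.

**Theorem 2.10.** *If $\sigma_n\to0$, then $\rho(\mathcal D_{Q_n})/\ell(Q_n)\to1$ as $n\to\infty$ through even values. In particular, for $\sigma_n=1/n$,*
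$$\chi\,\rho(\mathcal D_{Q_n})\to\frac{k}{k+2}.$$

*Proof.* Choose $v\in c^\perp$ with all components equal to $\pm n^{-1/2}$. Then $v^Tz_i=\pm\sigma$, so the largest ball of $c^\perp$ centered at $0$ and contained in $C_n$ has radius $k\sigma$. The largest norm on $C_n$ is $\sigma\sqrt{n-1}$. Therefore
$$\rho^{-2}=1+(k\sigma)^{-2},\qquad\psi=\sigma^{-2}.$$
For large $n$ one has $\omega=\psi$ and, uniformly in $\varepsilon$,
$$k\sigma\sqrt{b_\varepsilon}=k+1-\varepsilon+o(1).\tag{7}$$

We claim that every $z\in C_n$ satisfies
$$\|z\|\le k\sigma+\frac{\sqrt n}{k+1}\big(k\sigma+|v^Tz|\big).\tag{8}$$
Write $z$ as a convex combination $\lambda_0y+\sum_i\lambda_iz_i$ with $\|y\|\le k\sigma$. Let $s_+$ and $s_-$ be the sums of the $\lambda_i$ over the indices with $v_i>0$ and $v_i<0$, respectively. Then
$$\|z\|\le k\sigma+\sigma\sqrt n\,(s_+^2+s_-^2)^{1/2},\qquad\sigma|s_+-s_-|\le|v^Tz|+k\sigma(1-s_+-s_-).$$
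So (8) follows from
$$(k+1)(s_+^2+s_-^2)^{1/2}\le k(s_++s_-)+|s_+-s_-| .$$
By symmetry, we may assume $s_+\ge s_-$. There the right-hand side is linear and the left-hand side is sublinear, so it suffices to check $(1,0)$ and $(1,1)$. The first point gives equality. The second gives the assumed condition $k\ge1+\sqrt2$.

The incenter of $\mathcal D_{Q_n}$ is positive definite. By Lemma 2.5, it is a positive multiple of $P+bcc^T$ for some $b>0$. The largest ball in $\mathcal D_{Q_n}$ around this matrix has radius at most 1. Write that radius as $1-\varepsilon^2$ with $0\le\varepsilon<1$, so that
$$\rho(\mathcal D_{Q_n})=(1-\varepsilon^2)\big/\sqrt{n-1+b^2}.$$
There are weights $a_j\ge0$ and points $y_j\in C_n$ with
$$P+bcc^T-(1-\varepsilon^2)vv^T=\sum_ja_j(c+y_j)(c+y_j)^T .$$
This identity gives
$$\sum_j a_j=b,\qquad\sum_j a_j\|y_j\|^2\ge n-2,\qquad\sum_j a_j(v^Ty_j)^2=\varepsilon^2 .$$
By (8) and the triangle inequality in the weighted $\ell^2$-norm,
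$$\sqrt{n-2}\le k\sigma\sqrt b+\frac{\sqrt n}{k+1}\big(k\sigma\sqrt b+\varepsilon\big).$$
Thus $k\sigma\sqrt b\ge k+1-\varepsilon-o(1)$. By (7), $b\ge(1-o(1))b_\varepsilon$, and so $\rho(\mathcal D_{Q_n})\le(1+o(1))\ell(Q_n)$. Theorem 2.7 gives the reverse inequality.

If $\sigma=1/n$, then $\chi\sim\sigma^{-2}$, and (7) gives
$$\chi\,\ell(Q_n)\to\sup_{0\le\varepsilon<1}\frac{k^2(1-\varepsilon^2)}{(k+1-\varepsilon)^2}=\frac k{k+2}.$$
The supremum is attained at $\varepsilon=1/(k+1)$. □

The choice $k=1+\sqrt2$ shows that the constant $3/10$ in (2) cannot be raised to $0.55$.

### 2.4 Products of Lorentz cones

The symmetry assumption cannot be dropped from (2), even for self-dual homogeneous cones.

**Proposition 2.11.** *Let $Q$ be the product of $k$ Lorentz cones of dimension $2k+1$. Then $Q$ and $\mathcal P_{2k}$ have the same dimension, inradius and circumradius, but*
$$\rho(\mathcal D_Q)\le k^{-3/2},\qquad\rho(\mathcal D_{\mathcal P_{2k}})\ge\frac1{9k}.$$

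*Proof.* Both cones have dimension $n=k(2k+1)$. The product contains a ball exactly when each factor contains its projection, so $\rho(Q)=(2k)^{-1/2}=\rho(\mathcal P_{2k})$. Both cones are self-dual, so their circumradii agree by [9, Theorem 1.4]. The second estimate follows from Theorem 2.7 and Example 2.9.

Write the points of $Q$ as $(z_i,t_i)_{i\le k}$ with $\|z_i\|\le t_i$. For all $i,j$, the two quadratic forms $t_it_j\pm z_i^Tz_j$ are nonnegative on $Q$. Their matrices $A_\pm$ have norm at least $\sqrt k$.

Suppose that $B+\mathbb B\subset\mathcal D_Q$. Adding the inequalities $\langle A_\pm,B\rangle\ge\sqrt k$ shows that the $(t_i,t_j)$ entry of $B$ is at least $\sqrt k$. There are $k^2$ such entries, so $\|B\|\ge k^{3/2}$. □

## 3 Cones of symmetric tensors

Fix $m\ge2$. For a proper cone $Q$, let $\mathcal D_Q^m$ be the cone generated by $\{x^{\otimes m}:x\in Q\}$ in the space of symmetric tensors. It is closed and solid. Its dual consists of the tensors $A$ for which $\langle A,x^{\otimes m}\rangle\ge0$ on $Q$.

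The rotation argument is specific to matrices, so we work instead with the dual cone. In this section, the constants implied by $\lesssim$ and $\asymp$ depend only on $m$.

### 3.1 Nonnegative polynomials on a convex set

We need a Newton polytope estimate, in the spirit of Reznick [12]. Multi-indices have nonnegative integer entries. Let $\mathcal E$ be the set of multi-indices $\nu=(\nu_1,\dots,\nu_m)$ with $|\nu|\le m$ and $\nu_m$ even.

For a multi-index $\alpha$, consider the probability vectors $(\theta_\nu)_{\nu\in\mathcal E}$ such that $\sum_\nu\theta_\nu\nu\le\alpha$ componentwise. They form a nonempty polytope, whose vertex set we denote by $\Theta_\alpha$. We use the convention $0^0=1$.

**Lemma 3.1.** *Let $\varphi(t)=\sum_{|\nu|\le m}a_\nu t^\nu$ be nonnegative on $[0,1/m]^{m-1}\times[-1/m,1/m]$. If $|\alpha|\le m$ and $\alpha_m$ is odd, then*
$$|a_\alpha|\lesssim\max_{\theta\in\Theta_\alpha}\prod_{\nu\in\mathcal E}|a_\nu|^{\theta_\nu}.$$

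*Proof.* Assume $a_\alpha\ne0$, and pick numbers $b_\nu>|a_\nu|$ for $\nu\in\mathcal E$. On $[0,1/m]^m$, the part of $\varphi$ that is odd in $t_m$ is bounded in absolute value by the even part. This remains true after replacing each $t_i$ by $e^{-y_i}t_i$, where $y\in\mathbb R^m_+$.

By equivalence of norms on polynomials of degree at most $m$ in $m$ variables,
$$|a_\alpha|\lesssim\max_{\nu\in\mathcal E}b_\nu e^{\langle\alpha-\nu,y\rangle}\qquad\text{for all }y\in\mathbb R^m_+.$$
Linear programming duality gives
$$\inf_{y\ge0}\max_{\nu\in\mathcal E}\big[\log b_\nu+\langle\alpha-\nu,y\rangle\big]=\max_{\theta\in\Theta_\alpha}\sum_\nu\theta_\nu\log b_\nu .$$
Now let $b_\nu$ decrease to $|a_\nu|$. □

The constant in the next theorem depends neither on the dimension nor on the moments of $z$ of order greater than two.

**Theorem 3.2.** *Let $C$ be a convex set containing the unit ball of a Euclidean space. Let $z$ be a bounded random vector in $C$ with $\mathbb Ezz^T=I$. Put $Y=t_1z_1+\dots+t_mz_m$, where the $z_i$ are copies of $z$, the $t_i$ are uniform on $[0,1/m]$, and all are independent. Suppose that*
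$$f(y)=\sum_{j=0}^m\langle T_j,y^{\otimes j}\rangle$$
*is nonnegative on $C$, where the $T_j$ are symmetric tensors. Then $\|T_j\|\lesssim\mathbb Ef(Y)$ for every $j$.*

*Proof.* For $|\beta|+l\le m$, let $T[\beta,l]$ be the tensor of order $l$ obtained by contracting $T_{|\beta|+l}$ with $z_1^{\otimes\beta_1}\otimes\dots\otimes z_m^{\otimes\beta_m}$. Set
$$N_l=\max_\beta\mathbb E\|T[\beta,l]\|.$$
The choice $\beta=0$ shows that $\|T_l\|\le N_l$.

Up to multinomial factors, the scalars $T[\beta,0]$ are the coefficients of $t\mapsto f(\sum_it_iz_i)$. This polynomial is nonnegative on $[0,1/m]^m$, so equivalence of norms gives $N_0\lesssim\mathbb Ef(Y)$. It remains to prove $N_l\lesssim N_0$.

*Step 1: a pointwise bound.* Let $l\ge1$ and let $\beta$ attain $N_l$. By exchangeability, we may assume $\beta_i=0$ for $i>m-l$. Put
$$J=\{m-l+1,\dots,m-1\},\qquad\alpha=(\beta_1,\dots,\beta_{m-l},1,\dots,1).$$
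For $|\nu|\le m$, define
$$F_\nu=\big\|T[(\nu_1,\dots,\nu_{m-1},0),\nu_m]\big\| .$$

For a unit vector $u$, the polynomial $\varphi(t)=f(\sum_{i<m}t_iz_i+t_mu)$ satisfies the hypothesis of Lemma 3.1. Its coefficients obey $|a_\nu|\le m!\,F_\nu$. Since $\alpha_m=1$, we can choose $u$ so that $|a_\alpha|\ge F_\alpha$. Hence
$$F_\alpha\lesssim\sum_{\theta\in\Theta_\alpha}\prod_{\nu\in\mathcal E}F_\nu^{\theta_\nu}.\tag{9}$$

*Step 2: integration.* We use the inequalities of Hölder and Minkowski for mixed norms (cf. [2]). Take the $L^2$-norm of (9) in the variables $z_i$, $i\in J$. Since $\mathbb Ezz^T=I$, the left-hand side becomes $\|T[\beta,l]\|$.

On the right, apply Hölder's inequality in one variable $z_i$ at a time. Give $F_\nu$ the exponent $r(\nu_i)$, where $r(0)=\infty$, $r(1)=2$, and $r(j)=1$ for $j\ge2$. This is allowed because
$$\sum_\nu\frac{\theta_\nu}{r(\nu_i)}\le\frac12\sum_\nu\theta_\nu\nu_i\le\frac12 .$$
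The exponent $\infty$ has no effect, because $F_\nu$ does not depend on $z_i$ when $\nu_i=0$.

By Minkowski's integral inequality, the resulting mixed norm of $F_\nu$ does not decrease if all the $L^2$-norms are taken first. These turn $F_\nu$ into $\|T[\beta',l(\nu)]\|$ for some $\beta'$, where
$$l(\nu)=\nu_m+\#\{i\in J:\nu_i=1\}.$$
Finally, integrate over $z_1,\dots,z_{m-l}$ and use Hölder's inequality with $\sum_\nu\theta_\nu=1$. We obtain
$$N_l\le K_0\max_{\theta\in\Theta_\alpha}\prod_{\nu\in\mathcal E}N_{l(\nu)}^{\theta_\nu},\tag{10}$$
with $K_0$ depending only on $m$.

*Step 3: closing the estimate.* For $\theta\in\Theta_\alpha$,
$$\sum_\nu\theta_\nu l(\nu)=\sum_\nu\theta_\nu\nu_m+\sum_{i\in J}\ \sum_{\nu:\,\nu_i=1}\theta_\nu\le l,$$
because each of these $l$ terms is at most 1.

It is impossible that $l(\nu)=l$ on the whole support of $\theta$. Indeed, all $l$ terms would then equal 1. Every $\nu$ in the support would have $\nu_i=1$ for all $i\in J$, and thus $\nu_m=1$. This contradicts $\nu\in\mathcal E$.

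The square root is strictly increasing and strictly concave, and only finitely many triples $(l,\alpha,\theta)$ occur. Hence
$$\sum_\nu\theta_\nu\sqrt{l(\nu)}\le\sqrt l-\delta$$
for some $\delta>0$ depending only on $m$.

Choose $K>1$ with $K^\delta>K_0$, and let $M=\max_lK^{-\sqrt l}N_l$. We may assume $M>0$. For $l\ge1$, inequality (10) gives
$$N_l\le K_0MK^{\sqrt l-\delta}<MK^{\sqrt l}.$$
So the maximum defining $M$ is attained at $l=0$, and $N_l\le K^{\sqrt m}N_0$ for all $l$. □

### 3.2 Completely positive tensors

Let $Q$ have enough symmetries and let $\zeta$ be as in (5). Put
$$\kappa=\max_{2\le j\le m}\|\mathbb E\zeta^{\otimes j}\|^{2/j}.$$
If $\zeta'$ is an independent copy of $\zeta$, then for $j\ge2$,
$$\|\mathbb E\zeta^{\otimes j}\|^2=\mathbb E\langle\zeta,\zeta'\rangle^j\le(n-1)^{j-2}\,\mathbb E\langle\zeta,\zeta'\rangle^2=(n-1)^{j-1}.\tag{11}$$
In particular, $\kappa\le(n-1)^{1-1/m}$.

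**Theorem 3.3.** *If $Q$ has enough symmetries, then*
$$\max\{\omega,\kappa\}^{-m/2}\lesssim\rho(\mathcal D_Q^m)\le\sqrt{m!}\,\rho^m .$$
*If $m$ is even, then also $\rho(\mathcal D_Q^m)\le\sqrt{m!}\,\rho(\mathcal D_Q)^{m/2}$.*

*Proof.* Put $L=\max\{\omega,\kappa\}\ge1$ and
$$C=\{y\in c^\perp:\sqrt L\,c+y\in Q\}.$$
This set contains the unit ball of $c^\perp$ because $L\ge\rho^{-2}$. It contains $\zeta$ because $L\ge\psi$.

Given $A\in(\mathcal D_Q^m)^+$, apply Theorem 3.2 in $c^\perp$ to $z=\zeta$ and $f(y)=\langle A,(\sqrt Lc+y)^{\otimes m}\rangle$. Here $T_j=\binom mjL^{(m-j)/2}A_j$, where $A_j$ is the restriction to $c^\perp$ of the contraction of $A$ with $c^{\otimes(m-j)}$. Since $\|A\|^2=\sum_j\binom mj\|A_j\|^2\le\sum_j\|T_j\|^2$, we get
$$\|A\|\lesssim\langle A,B\rangle,\qquad B=\mathbb E(\sqrt Lc+Y)^{\otimes m}.$$

Expand $B$ into $(m+1)^m$ terms. By independence, each is, up to a permutation of slots, a tensor product of $(\sqrt Lc)^{\otimes j_0}$ and moments $\mathbb E(t_i\zeta)^{\otimes j_i}$, with $j_0+\dots+j_m=m$. Each term therefore has norm at most $L^{m/2}$. Lemma 1.2 now gives the lower bound.

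For the upper bounds we use Bombieri's inequality [1]. If the norm of a form is that of its symmetric tensor, then forms of degrees $a$ and $b$ satisfy
$$\|fg\|\ge\sqrt{\frac{a!\,b!}{(a+b)!}}\;\|f\|\,\|g\|.$$
Let $B'+\mathbb B\subset\mathcal D_Q^m$. Take $(K,d)=(Q,m)$, or $(K,d)=(\mathcal D_Q,m/2)$ if $m$ is even. For unit elements $f_1,\dots,f_d$ of $K^+$, the product of the associated forms is nonnegative on $Q$ and has norm at least $1/\sqrt{m!}$. Hence
$$\langle f_1\otimes\dots\otimes f_d,B'\rangle\ge1/\sqrt{m!}.$$
By multilinearity and Lemma 1.2, each $f_i$ may be replaced by $\rho(K)\pi_{\rm inc}(K)$. Thus $\|B'\|\,\rho(K)^d\ge1/\sqrt{m!}$. □

**Corollary 3.4.** *Let $m$ be even. Then $\rho(\mathcal D_Q^m)\asymp\chi^{-m/2}$ in each of the following cases:*

*(a) $Q$ has enough symmetries and $\omega\ge(n-1)^{1-1/m}$;*

*(b) $Q=\Phi_{p,n}$ with $1\le p\le\infty$;*

*(c) $Q$ is a proper spectral cone.*

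*Furthermore, for every $m\ge2$, even or odd,*
$$\rho(\mathcal D^m_{\mathbb R^n_+})\asymp n^{-m/2},\qquad\rho(\mathcal D^m_{\mathcal P_r})\asymp r^{-m/2}.$$

*Proof.* By Theorem 3.3 and Proposition 2.1, the first assertion holds as soon as $\kappa\lesssim\chi$.

Case (a) follows from (11). It covers (b) for $p\le2$, since then $\psi=n-1$. For $p\ge2$, one can take $\zeta$ uniform on $\{-1,1\}^{n-1}$. Khintchine's inequality and the first equality in (11) give $\kappa\lesssim\sqrt n$.

In case (c), $\zeta=UZU^T$ with $U$ a Haar orthogonal matrix of order $r$, ${\rm tr}\,Z=0$ and $\|Z\|\le r$. Thus $\mathbb E\zeta^{\otimes j}$ is the orthogonal projection of $Z^{\otimes j}$ onto the orthogonally invariant tensors in $(\mathbb R^r)^{\otimes2j}$. By Weyl's theorem [14], these are spanned by the products of Kronecker deltas indexed by the pairings of the $2j$ slots.

The Gram matrix of these products has diagonal entries $r^j$, and its other entries lie in $[0,r^{j-1}]$. So its least eigenvalue is at least $r^j/2$ once $r$ is large in terms of $m$. The inner product of $Z^{\otimes j}$ with a pairing has the form $\prod_i{\rm tr}\,Z^{k_i}$, where $\sum_ik_i=j$. As ${\rm tr}\,Z=0$, its absolute value is at most $\|Z\|^j\le r^j$.

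Hence $\|\mathbb E\zeta^{\otimes j}\|^2\lesssim r^j$, and $\kappa\lesssim r\lesssim\sqrt n$. Bounded values of $r$ are covered by (11).

For $\mathbb R^n_+$ and $\mathcal P_r$ we now have $\kappa\lesssim\omega=\rho^{-2}$. The first two bounds of Theorem 3.3 therefore match for every $m$. □

## 4 By way of summary

For a cone $Q$ with enough symmetries, the incenter and the inradius of $\mathcal C_Q$ are given exactly by Proposition 2.6. The gap $1-\mu(\mathcal C_Q)^2=\rho(\mathcal D_Q)^2$ is determined up to universal constants by Theorem 2.7. When $\rho^2\chi\to\infty$, this gap and the circumcenter are determined asymptotically. Table 1 collects the examples.

| $Q$ | $\rho(\mathcal D_Q)$ | $\rho(\mathcal D_Q^m)$, $m$ even |
|---|---|---|
| $\Phi_{1,n}$ | $\asymp n^{-1}$ | $\asymp n^{-m/2}$ |
| $\Phi_{p,n}$, $1<p\le2$ | $\sim n^{-1}$ | $\asymp n^{-m/2}$ |
| $\Phi_{p,n}$, $2\le p<4$ | $\sim n^{-2/p}$ | $\asymp n^{-m/p}$ |
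| $\Phi_{4,n}$ | $\sim(2n)^{-1/2}$ | $\asymp n^{-m/4}$ |
| $\Phi_{p,n}$, $4<p\le\infty$ | $\sim n^{-1/2}$ | $\asymp n^{-m/4}$ |
| $\mathcal P_r$ | $\asymp r^{-1}$ | $\asymp r^{-m/2}$ |
| $K_{p,n}$ | $\asymp\min\{p/n,\,n^{-1/2}\}$ | $\asymp(p/n)^{m/2}$ if $p\le n^{1/m}$ |
| $K_n^{\rm up}$ | $\asymp n^{-3}$ | not treated |

Table 1: Inradius of completely positive cones. For $\Phi_{p,n}$ the exponent $p$ is fixed.

We have not found the exact value of $\rho(\mathcal D_{\mathcal P_r})$. Nor have we found the best constant in the left inequality of (2), which lies between $0.3$ and $0.55$. For tensors, we have not shown that the bounds match outside the cases of Corollary 3.4.
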